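# Source Identification with Corrupted Training When the Impostor Is Not Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the source identification game with corrupted training of Barni and Tondi, the fake training samples are tailored to the source $Y$ that will later impersonate the legitimate source $X$. We ask what the attacker can achieve when the fake samples must be chosen first, and $Y$ may be any source within total variation $\delta$ of $X$. Let $\beta$ be the number of fake samples added per genuine sample and $L$ the distortion allowed on the test sequence. Any known impostor is admitted with $\beta=\delta$. We show that, for a metric distortion, admitting all of them requires $\beta=\delta\bar N(L/\delta)$ up to an additive $\delta$, where $\ln\bar N$ is a rate-distortion function for maximal leakage. Below this level the attacker must randomise. A Dirichlet strategy succeeds with probability at least $(1-\delta/\beta)^{N-1}$, where $N$ is a fractional covering number of the alphabet, and we prove a converse in terms of the same covering numbers. For the Hamming distortion we find, in closed form, the exact rate at which the optimum success probability decays with the alphabet size. When training samples are replaced instead of added, not knowing $Y$ costs at most a factor of two.

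## I. Introduction

A detector that learns from data can be attacked twice: while it is being trained, and again when it is used. The two attacks are often far apart in time, and whoever corrupts the training data may not know who will take advantage of the corruption.

The source identification game provides a setting in which such attacks can be analysed exactly. It was formulated in [2] for known sources and extended in [3] to sources known through training data. Its connection with optimal transport was established in [4]. In [1], Barni and Tondi let the attacker control a fraction $\alpha$ of the training sequence, by adding or by replacing samples. Without distortion, two sources at total variation distance $\delta$ become indistinguishable when $\alpha/(1-\alpha)\ge\delta$ in the first case, and when $2\alpha\ge\delta$ in the second. In particular, $\alpha=1/2$ always blinds the defender.

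It is also shown in [1] that the attacker need not know the test *sequence* when corrupting the training data, since the pmf $P_Y$ can be used in its place. We ask whether the knowledge of $P_Y$ can be dispensed with too. In other words, how much corruption does it take to admit an impostor who has not been chosen yet?

Writing $\beta=\alpha/(1-\alpha)$, our results are the following.

1. We define the game with an unknown impostor and reduce its asymptotic payoff $p$, the attacker's worst-case success probability, to a covering problem (Theorem 1).
2. We determine the *universal blinding level*, at which $p=1$ (Theorem 2). It can be arbitrarily close to $\alpha=1$.
3. For every distortion measure we bound $p$ from both sides by means of fractional covering numbers (Theorems 3 and 4). Under a peak distortion constraint the bounds give $\ln(1/p)$ to first order for small $\delta/\beta$. For vector-valued samples they give a doubly exponential decay governed by Shannon's rate-distortion function (Corollaries 1 and 2).
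4. For the Hamming distortion on $k$ symbols we prove that
$$
p^{1/k}\;\longrightarrow\;\left(\frac{\sqrt{\delta L}+\sqrt{\beta(\beta-\delta+L)}}{\beta+L}\right)^{2}.
$$
This holds for the source $X$ that is hardest to attack, and for all sources when $\delta$ is below an explicit bound (Theorem 5).
5. In the game with replacement, the universal level is at most twice the level needed for known impostors (Proposition 1). The two games, whose ultimate indistinguishability regions in [1] coincide after a change of $\alpha$, are thus separated by an unbounded factor.

As an illustration, take $256$ symbols, $\delta=0.1$ and an unmodified test sequence. By adding samples, the attacker admits any known impostor with $\alpha=0.091$, but needs $\alpha>0.96$ to admit all of them. At $\alpha=1/2$, the value of $p$ lies between $2\cdot10^{-12}$ and $2\cdot10^{-9}$, whatever $X$ is. In the game with replacement, $\alpha=0.1$ admits all impostors.

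A single corruption serving every impostor was demonstrated experimentally for face verification in [5], under the name of master key backdoor. Theoretical studies such as [6]–[8] relate the poisoning rate to the strength of a trigger for given learning procedures. Here the defender knows that the data may be corrupted and plays a dominant strategy.

Some of our tools have other origins. The sum of maxima in Theorem 2 is Shtarkov's sum [9], whose logarithm is the maximal leakage [10]. Its minimisation under a peak distortion constraint was solved in [11], and a related barycentre problem describes adversarial multiclass classification [12]. For the Hamming distortion with $L=0$, our covering problem is an allocation game of weakest-link type (see [13]). Its exponent is then the capacity of the additive exponential noise channel [14], from whose analysis we borrow the use of an atom mixed with an exponential density. To our knowledge, the question and Theorems 3–5 are new.

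Section II fixes the notation and Section III defines the game. Section IV derives the payoff and the universal blinding level, and Section V studies the payoff below that level. Section VI treats replacement, and Section VII concludes. The two longest proofs are in the Appendix.

## II. Notation and definitions

All sources are memoryless over an alphabet $\mathcal X$ of size $k$. The type of $x^n$ is $P_{x^n}$, and $\mathbf 1_x$ is the unit mass at $x$. Inequalities between vectors and positive parts are taken coordinatewise. For $a\ge0$ we write $a(B)=\sum_{x\in B}a(x)$ and $|a|=a(\mathcal X)$. The total variation distance is $\mathrm{TV}(P,P')=|(P-P')^+|$.

The distortion $d(y,x)$ is finite and nonnegative, with $d(x,x)=0$. It is assumed to be a metric only where stated. For nonnegative vectors of equal mass, $\mathrm{EMD}(a,a')$ is the least cost of transporting $a$ onto $a'$. We put $B(y,r)=\{x:d(y,x)\le r\}$.

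**Definition 1.** The fractional covering number at radius $r$ is
$$
N(r)=\min\{|u|:\ u\ge0,\ u(B(y,r))\ge1\ \text{for all }y\}.
$$
Its counterpart for the average distortion is
$$
\bar N(r)=\min_W\sum_x\max_yW(x|y),
$$
where $W$ ranges over the channels with $\sum_xW(x|y)d(y,x)\le r$ for all $y$.

Restricting an optimal $u$ to each ball and normalising shows that $1\le\bar N(r)\le N(r)$. By linear programming duality, there is a pmf $\varpi$ such that
$$
\varpi\{y:\ x\in B(y,r)\}\le 1/N(r)\qquad\text{for all }x. \tag{1}
$$

We denote by $\mathrm{Dir}(u)$ the Dirichlet law, that is, the law of $G/|G|$, where the $G(x)$ are independent gamma variables with shape $u(x)$ and unit scale ($G(x)=0$ if $u(x)=0$). We use two standard properties. Merging coordinates adds their parameters. If the coordinates are split into two groups, the mass of the first group and the two normalised subvectors are independent, with beta and Dirichlet laws respectively.

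## III. Source identification game with an unknown impostor

### A. Structure of the game

The source $X$ emits a training sequence $\tau^{m_1}$. The attacker adds $m_2=\beta m_1$ fake samples and shuffles the result into $t^m$, where $m=m_1+m_2=cn$ and $\alpha=m_2/m$. As in [1], we disregard the rounding of these lengths.

The defender observes $t^m$ and a test sequence of length $n$. Under $H_0$ the test sequence is emitted by $X$. Under $H_1$ it is a modified version $z^n$ of a sequence $y^n$ emitted by the impostor $Y$. When the training sequence is corrupted, it is known only that $P_Y$ belongs to a class $\mathcal Y$. Our main example is
$$
\mathcal Y_\delta=\{P:\mathrm{TV}(P,P_X)\le\delta\},\qquad 0<\delta\le1 .
$$

### B. Defender's strategies

These are the same as in [1]. The acceptance region is a set of pairs of types. It is admissible if the false positive probability is at most $2^{-\lambda n}$ for every $P_X$ and every corruption of the training sequence. With $c'=(1-\alpha)c$ and divergences in bits, let
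$$
h(P,R)=\mathcal D(P\|U)+c'\mathcal D(R\|U),\qquad U=\frac{P+c'R}{1+c'} .
$$
Let $\Lambda^*$ accept a test sequence of type $P$ when
$$
\min_R h(P,R)\le\lambda-\frac kn\log_2\big[(n+1)(m_1+1)\big], \tag{2}
$$
where $R$ ranges over the types of the subsequences of $t^m$ of length $m_1$. By [1, Lemma 1], $\Lambda^*$ has false positive probability at most $2^{-n(\lambda-o(1))}$ and is contained in every admissible region. It is therefore asymptotically dominant whatever the attacker knows about $Y$, and we let the defender play it.

### C. Attacker's strategies

The fake samples may depend on $\tau^{m_1}$, $P_X$, $\mathcal Y$ and private randomness, but not on $P_Y$ or $y^n$. Afterwards, with full knowledge, the attacker chooses $z^n$ subject to $\sum_id(y_i,z_i)\le nL$. Against $\Lambda^*$, the best $z^n$ minimises the left-hand side of (2). Only the choice of the fake samples remains to be optimised.

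### D. Payoff

The attacker maximises the false negative probability $P_{fn}$ of the least favourable impostor:
$$
p_\lambda=\sup_{\text{attacks}}\ \inf_{P_Y\in\mathcal Y}\ \liminf_{n\to\infty}P_{fn},\qquad p=\lim_{\lambda\downarrow0}p_\lambda .
$$
The limit exists by monotonicity and describes the best performance available to the defender. We study the probability itself because its exponent in $n$ is zero as soon as a guess about $P_Y$ has a positive chance of working. Whenever the alphabet grows below, the limit in $n$ has been taken first.

## IV. Asymptotic payoff and universal blinding level

We describe the fake samples by their counts divided by $m_1$, and call this vector $w$ the *poison*. Define
$$
\Gamma(w)=\{P:\ \mathrm{EMD}(P,V)\le L\ \text{for some pmf }V\le P_X+w\}.
$$
The pmfs $V\le P_X+w$ are those that the defender cannot exclude as the origin of the genuine samples. Thus $\Gamma(w)$ is the set of impostors admitted by $w$.

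**Theorem 1.** *For every class $\mathcal Y$,*
$$
p=\max_\mu\ \inf_{P\in\mathcal Y}\ \mu\{w:\ P\in\Gamma(w)\}, \tag{3}
$$
*where $\mu$ ranges over the probability measures on $\{w\ge0:|w|\le\beta\}$.*

The proof is in Appendix A. By averaging, for every random impostor $P\in\mathcal Y$ we have
$$
p\le\sup_{|w|\le\beta}\Pr\{P\in\Gamma(w)\}. \tag{4}
$$

The value of (3) also measures how much must be known about $Y$. Suppose that a helper who knows $P_Y$, and shares randomness with the attacker, can send one of $M$ messages. The worst-case success probability is at most $Mp$, since the message could be guessed. Pointing to one of $M$ independent draws from an optimal $\mu$ achieves $1-(1-p)^M$. Up to an additive constant, $\ln(1/p)$ nats are therefore necessary and sufficient for success with probability $1/2$.

**Lemma 1.**

1. *If $(P-P_X)^+$ can be transported at cost at most $L$ onto a vector $v'\le w$, then $P\in\Gamma(w)$.*
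2. *Let $d$ be a metric, and let $P=(1-|v|)P_X+v$ with $v\ge0$ and $|v|\le\delta$. If $P\in\Gamma(w)$, then every nonnegative 1-Lipschitz function $f$ satisfies*
$$
\langle f,v\rangle\le\langle f,w+\delta P_X\rangle+L .
$$

*Proof.* For the first part, take $V=\min(P,P_X)+v'$. For the second, rearrange $\langle f,P\rangle\le\langle f,V\rangle+L\le\langle f,P_X+w\rangle+L$. ∎

**Definition 2.** Let $\beta_u$ be the least $\beta$ for which $p=1$. The universal blinding level is $\alpha_u=\beta_u/(1+\beta_u)$.

**Theorem 2.** *For every class $\mathcal Y$,*
$$
1+\beta_u=\min\sum_x\max\Big\{P_X(x),\ \sup_{P\in\mathcal Y}V_P(x)\Big\}, \tag{5}
$$
*where the minimum is over the families of pmfs with $\mathrm{EMD}(P,V_P)\le L$. For $\mathcal Y=\mathcal Y_\delta$, a metric $d$ and every $P_X$,*
$$
\delta\big(\bar N(L/\delta)-1\big)\ \le\ \beta_u\ \le\ \delta\bar N(L/\delta). \tag{6}
$$
*The upper bound holds for every $d$.*

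*Proof.* For each $P$, the set $\{w:P\in\Gamma(w)\}$ is closed and convex. If $p=1$, each of these sets has probability one under an optimal $\mu$, and so contains its mean. Hence $p=1$ if and only if a single $w$ with $|w|\le\beta$ admits all of $\mathcal Y$. Taking the smallest $w$ for given pmfs $V_P$ yields (5).

For the upper bound in (6), let $W$ attain $\bar N(L/\delta)$ and put $w(x)=\delta\max_yW(x|y)$. For $P\in\mathcal Y_\delta$, passing $(P-P_X)^+$ through $W$ costs at most $L$ and produces a vector below $w$. Lemma 1 then gives $P\in\Gamma(w)$.

For the lower bound, let $w$ admit all of $\mathcal Y_\delta$ and put $u=P_X+w/\delta$. Given $y$, form a pmf $W(\cdot|y)\le u$ by collecting mass from $u$ in order of increasing distance from $y$. Let $r$ be the largest distance used, and let $f=(r-d(y,\cdot))^+$. Since $W(\cdot|y)=u$ wherever $f>0$,
$$
\sum_xW(x|y)d(y,x)=r-\langle f,u\rangle .
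$$
Lemma 1 with $v=\delta\mathbf 1_y$ shows that this is at most $L/\delta$. Therefore $\bar N(L/\delta)\le|u|=1+|w|/\delta$. ∎

For a single impostor and an unmodified test sequence, (5) gives $\beta_u=\mathrm{TV}(P_X,P_Y)$, the blinding level of [1].

## V. Payoff below the universal blinding level

Throughout this section $\mathcal Y=\mathcal Y_\delta$.

### A. A Dirichlet strategy for the attacker

The attacker could spread the poison at random over the centres of a covering of $\mathcal X$ by balls. The size of the covering would then appear in the exponent of the success probability, and it can exceed $N(r)$ by a factor of order $\ln k$. The next strategy avoids this loss, however the balls overlap. It uses neither $P_X$ nor the training sequence.

**Theorem 3.** *Let $u$ attain $N=N(r)$ and let $w=\beta Q$ with $Q\sim\mathrm{Dir}(u)$. Fix $v\ge0$ with $|v|<\beta$. With probability at least $(1-|v|/\beta)^{N-1}$, the vector $v$ can be transported onto a vector below $w$ using only moves of distortion at most $r$. Consequently, for $\delta<\beta$ and every $d$ and $P_X$,*
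$$
p\ \ge\ (1-\delta/\beta)^{N(L/\delta)-1}. \tag{7}
$$

*Proof.* By scaling we may take $\beta=1$. If $N=1$, the support of $u$ lies in every ball and the claim is clear. For $N>1$ we use induction on the size of the support of $v$, the case $v=0$ being trivial.

Pick $y$ with $t=v(y)>0$. Let $u_y$ be the restriction of $u$ to $B(y,r)$, normalised to unit mass. Since $u(B(y,r))\ge1$, we have $u_y\le u$. On two copies of $\mathcal X$, draw $(Q',Q'')\sim\mathrm{Dir}(u_y,u-u_y)$. Then $Q$ can be realised as
$$
Q=Q'+Q''=T\Pi'+(1-T)\Pi'' ,
$$
where $T\sim\mathrm{Beta}(1,N-1)$, $\Pi'\sim\mathrm{Dir}(u_y)$ and $\Pi''\sim\mathrm{Dir}(u-u_y)$ are independent.

The event $\{T\ge t\}$ has probability $(1-t)^{N-1}$. When it occurs, we send the mass $t$ at $y$ onto $t\Pi'$, which is supported in $B(y,r)$. The unused poison is
$$
Q-t\Pi'=(1-t)\big[T'\Pi'+(1-T')\Pi''\big],\qquad T'=\frac{T-t}{1-t}.
$$
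Given $T\ge t$, the variable $T'$ is again $\mathrm{Beta}(1,N-1)$ and is independent of $(\Pi',\Pi'')$. Hence the unused poison is $1-t$ times a $\mathrm{Dir}(u)$ vector. By induction, the probability of transporting all of $v$ is at least
$$
(1-t)^{N-1}\Big(1-\frac{|v|-t}{1-t}\Big)^{N-1}=(1-|v|)^{N-1}.
$$
For (7), take $r=L/\delta$ and $v=(P-P_X)^+$, and apply Lemma 1 and Theorem 1. ∎

### B. A converse

**Theorem 4.** *Let $r>L/\delta$ and $N=N(r)$. Then*
$$
p\ \le\ \sqrt{1+12\delta/b}\ \exp\Big\{-\frac{\big(\sqrt\delta-\sqrt{L/r}\big)^2}{b}\Big\} \tag{8}
$$
*in each of the following cases:*

1. *$d$ is a metric, $P_X$ is arbitrary, and $b=(\beta+\delta)/N$;*
2. *$d$ and $P_X$ are arbitrary, and $b=(\beta+1)/N$;*
3. *$d$ is arbitrary, $P_X=\mathbf 1_{x_0}$, $N>1$, and $b=\beta/(N-1)$.*

*Proof.* We construct a random impostor and apply (4). Draw $y_1,\dots,y_s$ independently from the pmf $\varpi$ in (1). In case 3, condition each draw on $x_0\notin B(y_j,r)$, an event of probability at least $1-1/N$. Independently, draw $(t_1,\dots,t_s)$ uniformly from $\{t\ge0:\sum_jt_j\le\delta\}$, a set of volume $\delta^s/s!$. Put
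$$
v=\sum_jt_j\mathbf 1_{y_j},\qquad P=(1-|v|)P_X+v\in\mathcal Y_\delta .
$$

Fix $w$. Let $w'=w+\delta P_X$ in case 1 and $w'=w+P_X$ otherwise, and set $a_j=w'(B(y_j,r))$. The $a_j$ are independent, and (1) gives $\mathbb E a_j\le b$ in all three cases. We claim that $P\in\Gamma(w)$ implies
$$
\sum_j(t_j-a_j)^+\le\Delta,\qquad\text{where }\Delta=L/r. \tag{9}
$$
Let $J=\{j:t_j>a_j\}$, which we may assume nonempty. In case 1, apply Lemma 1 to $f=\max_{j\in J}(r-d(y_j,\cdot))^+$, for which $\langle f,v\rangle\ge r\sum_Jt_j$ and $\langle f,w'\rangle\le r\sum_Ja_j$. In the other cases, $P$ has mass at least $\sum_Jt_j$ on $\{y_j:j\in J\}$, while any $V\le w'$ has mass at most $\sum_Ja_j$ on the union of the corresponding balls. The difference must be moved at a unit cost above $r$. This proves (9).

For $\gamma>0$ we have $\int_0^\infty e^{-\gamma(t-a)^+}dt=a+1/\gamma$. With $\theta=(b+1/\gamma)^{-1}$, Markov's inequality gives
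$$
\Pr\{P\in\Gamma(w)\}\le e^{\gamma\Delta}\,\frac{s!}{\delta^s}\prod_j\mathbb E\Big(a_j+\frac1\gamma\Big)\le e^{\gamma\Delta}\frac{s!}{(\theta\delta)^s}.
$$

Choose $s$ to be a mode of the Poisson law with mean $\theta\delta$, and let $\pi_s$ be its probability. Adding an independent uniform variable on $[0,1]$ to the Poisson variable gives a density bounded by $\pi_s$, with variance $\theta\delta+1/12$. Any density bounded by $\pi_s$ has variance at least $1/(12\pi_s^2)$. Hence $\pi_s\ge(1+12\theta\delta)^{-1/2}$, and
$$
p\le\sqrt{1+12\theta\delta}\;e^{\gamma\Delta-\theta\delta}.
$$
Finally, $\theta\le1/b$, and the choice $1+\gamma b=\sqrt{\delta/\Delta}$ gives $\theta\delta-\gamma\Delta=(\sqrt\delta-\sqrt\Delta)^2/b$. If $\Delta=0$, let $\gamma\to\infty$. ∎

### C. Peak distortion and vector-valued samples

A peak distortion constraint specifies which substitutions are allowed, without limiting their number. It is represented by $L=0$, with $d=0$ on allowed substitutions and $d=1$ on the others. Theorem 3 and case 3 of Theorem 4 with $r=1/2$ give the following.

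**Corollary 1.** *Under any peak constraint with $N=N(0)>1$, and for $\rho=\delta/\beta<1$,*
$$
(1-\rho)^{N-1}\ \le\ \inf_{P_X}p\ \le\ \sqrt{1+12\rho(N-1)}\;e^{-\rho(N-1)} .
$$
*In particular, $-\ln\inf_{P_X}p\sim\rho N$ when $\rho\to0$ and $\rho N\to\infty$.*

To first order, then, the pattern of allowed substitutions matters only through $N$. Case 2 shows further that, for fixed $\delta<\beta$ and large $N$, the quantity $\ln(1/p)$ is of order $N$ for every $P_X$.

Next, let each sample consist of $\ell$ features. Thus $\mathcal X=\mathcal A^\ell$, and $d$ is the average over the coordinates of a metric on the finite set $\mathcal A$. Let $R(D)$ be the maximum, over the pmfs on $\mathcal A$, of the rate-distortion function in nats.

**Corollary 2.** *Fix $\delta$ and $L>0$, and let $D=L/\delta$. Let $\beta=\beta_\ell\ge2\delta$ satisfy $\ell^{-1}\ln\beta_\ell\to\sigma$, and let the sources $P_X$ on $\mathcal A^\ell$ be arbitrary. If $\sigma>R(D)$, then $p=1$ for all large $\ell$. If $\sigma<R(D)$, then*
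$$
\lim_{\ell\to\infty}\frac1\ell\ln\ln\frac1p=R(D)-\sigma .
$$

*Proof.* The least number of balls of radius $r>0$ covering $\mathcal A^\ell$ is $e^{\ell(R(r)+o(1))}$ [15, Ch. 9]. It lies between $N(r)$ and $(1+\ln|\mathcal X|)N(r)$ [16]. Hence $\ell^{-1}\ln N(r)\to R(r)$, and the first claim follows from (6) and $\bar N\le N$.

For the second claim, (7) gives $\ln(1/p)\le2\delta N(D)/\beta$, so the upper limit is at most $R(D)-\sigma$. Case 1 of Theorem 4 shows that the lower limit is at least $R(r)-\sigma$ for every $r>D$ with $R(r)>\sigma$. Being convex, $R$ is continuous at $D>0$, and we let $r\downarrow D$. ∎

### D. Hamming distortion

When $d(y,x)=1$ for all $x\ne y$, the EMD is the total variation distance, and
$$
P\in\Gamma(w)\iff|(P-P_X-w)^+|\le L. \tag{10}
$$
Indeed, the mass exceeding $P_X+w$ must be moved, and there is room for it because $|P_X+w|\ge1$. Every known impostor in $\mathcal Y_\delta$ can thus be admitted with $\beta=\delta-L$. We denote the attacker's spare budget by $S=\beta-\delta+L$.

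**Theorem 5.** *Fix $0\le L<\delta$ and $\beta$ with $S>0$, and let*
$$
\xi=\frac{\sqrt{\delta L}+\sqrt{\beta S}}{\beta+L}.
$$
*For every sequence of sources $P_X$ on alphabets of size $k\to\infty$,*
$$
\liminf_{k\to\infty}\frac1k\ln p\ \ge\ 2\ln\xi ,
$$
*and this is achieved without using $P_X$ or the training sequence. Moreover, $k^{-1}\ln p\to2\ln\xi$ if $\delta<\xi\sqrt{S/\beta}$, or if $\max_xP_X(x)\ge\delta$ for all $k$. In particular, $k^{-1}\ln\inf_{P_X}p\to2\ln\xi$ for all the stated values of $\beta$, $\delta$ and $L$.*

The proof is in Appendix B. The number $\xi$ is the Bhattacharyya coefficient of the Bernoulli laws with parameters $\delta/(\beta+L)$ and $L/(\beta+L)$.

For $L=0$ we get $\xi^2=1-\delta/\beta$, so the Dirichlet strategy has the optimum exponent. As $S\downarrow0$, that is, just above the blinding level of [1], $\xi^2$ tends to $L/\delta$. As $\beta\to\infty$ we have $-2\ln\xi\sim(\sqrt\delta-\sqrt L)^2/\beta$. Comparing with (8) for $r\uparrow1$ shows that the constant in the exponent of Theorem 4 cannot be increased.

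## VI. The game with replacement of training samples

Suppose now that the attacker replaces up to $\alpha m$ of $m$ genuine samples. By [1, Sec. VI], the dominant test has the form (2), with $c'=c$, a threshold $\lambda-o(1)$, and $R$ ranging over the types with $\mathrm{TV}(R,P_{t^m})\le\alpha$. The ultimate indistinguishability region for a known impostor is
$$
\{P:\ \mathrm{EMD}(P,V)\le L\ \text{for some }V\text{ with }\mathrm{TV}(V,P_X)\le2\alpha\}. \tag{11}
$$

**Proposition 1.** *Suppose that $\mathcal Y$ is contained in the region (11) at level $\alpha_0$. At any level $\alpha\ge2\alpha_0$, an attacker who leaves the training sequence untouched obtains $P_{fn}\to1$ for every $P_Y\in\mathcal Y$ and $\lambda>0$. The factor $2$ cannot be reduced.*

*Proof.* Given $P_Y$, take $V$ as in (11) at level $\alpha_0$, so that $\mathrm{TV}(V,P_X)\le\alpha$. Almost surely $P_{t^m}\to P_X$, so there are types $R_n\to V$ within distance $\alpha$ of $P_{t^m}$. As in Appendix A, there are admissible sequences $z^n$ with $P_{z^n}\to V$. The test statistic therefore tends to zero.

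For the last claim, take the Hamming distortion with $L=0$, let $X$ be a fair coin, and let $\mathcal Y$ consist of the Bernoulli sources with parameters $1/2\pm\delta$. Then $\alpha_0=\delta/2$ suffices. If $\alpha<\delta$, no training type is within $(\alpha+\delta)/2$ of both impostors. For small $\lambda$, their false negative probabilities thus sum to at most $1+o(1)$. ∎

The difference between the two games lies in what the defender is forced to accept. Against replacement, the test must tolerate a deviation of size $\alpha$ in every direction. Against addition, it tolerates an excess of a symbol only to the extent that fake samples have been spent on that symbol.

## VII. Conclusions

An attacker who adds fake training samples can do without the test sequence, but pays heavily for not knowing its source. Certain success multiplies the required poison by a covering number of the alphabet, and with less poison the success probability is exponentially small in such a number. An attacker who replaces samples pays at most a factor of two.

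We have found the exact exponent for the Hamming distortion, and its first-order behaviour under peak constraints. For other average distortion measures, a gap remains between (7) and (8). We have also not determined how the exponent depends on $P_X$ when neither condition of Theorem 5 holds.

## Appendix

### A. Proof of Theorem 1

*Lower bound.* Draw $w$ from $\mu$, increase it if necessary so that $|w|=\beta$, and add fake samples whose counts divided by $m_1$ tend to $w$. Suppose that $P_Y\in\Gamma(w)$. Let $\pi$ be a transport plan of cost at most $L$ from $P_Y$ to a pmf $V\le P_X+w$.

Almost surely there are $\varepsilon_n\to0$ with $(1-\varepsilon_n)P_Y\le P_{y^n}$. For $i\ne j$, change $\lfloor n(1-\varepsilon_n)\pi(i,j)\rfloor$ occurrences of $i$ into $j$. This respects the distortion constraint and gives $P_{z^n}\to V$.

The counts of $t^m$ divided by $m_1$ tend to $P_X+w\ge V$. Hence $t^m$ has subsequences of length $m_1$ whose types $R_n$ tend to $V$. The function $h(P,R)=(1+c')H(U)-H(P)-c'H(R)$ is continuous, so $h(P_{z^n},R_n)\to0$ and the test eventually accepts. By Fatou's lemma, $\liminf P_{fn}\ge\mu\{w:P_Y\in\Gamma(w)\}$ for every $\lambda>0$.

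*Upper bound.* Define
$$
g(P,w)=\min\{|(V-P_X-w)^+|:\ \mathrm{EMD}(P,V)\le L\}.
$$
This function is continuous in $w$ and vanishes exactly when $P\in\Gamma(w)$. Moreover,
$$
g(P',w)\le g(P,w)+\mathrm{TV}(P,P').
$$
To see this, scale down the rows of an optimal plan for $P$ so that its first marginal is $\min(P,P')$, and leave the mass $(P'-P)^+$ in place.

By Pinsker's inequality, $h(P,R)\le\lambda$ implies $\mathrm{TV}(P,R)\le\eta(\lambda)$, where $0<\eta(\lambda)\to0$ as $\lambda\to0$. Let $w_n$ be the poison at length $n$. Every $R$ in (2) satisfies $R\le P_{\tau^{m_1}}+w_n$. Acceptance therefore implies
$$
g(P_Y,w_n)\le\eta(\lambda)+\mathrm{TV}(P_{\tau^{m_1}},P_X)+\mathrm{TV}(P_{y^n},P_Y),
$$
and so $P_{fn}\le\Pr\{g(P_Y,w_n)\le2\eta(\lambda)\}+o(1)$.

Take an attack with payoff at least $p_\lambda-\lambda$. The law of $w_n$ does not depend on $P_Y$, and by compactness it converges weakly along a subsequence to some $\mu_\lambda$. The portmanteau theorem gives
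$$
p-\lambda\le\mu_\lambda\{w:\ g(P_Y,w)\le2\eta(\lambda)\}\qquad\text{for all }P_Y\in\mathcal Y .
$$
Let $\mu$ be a weak limit of $\mu_\lambda$ along a sequence $\lambda\to0$. The same theorem gives $p\le\mu\{g(P_Y,\cdot)\le\varepsilon\}$ for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ proves (3) and shows that $\mu$ attains the maximum. ∎

### B. Proof of Theorem 5

For $t>0$, let $q(t)\in(0,1)$ solve $q^2/(1-q)=t$, and define
$$
\varphi(t)=\min_{z>0}\big[zt+\ln(1+1/z)\big].
$$
The minimiser is $z(t)=(1-q(t))/q(t)$. Consequently,
$$
\varphi(t)=q(t)-\ln(1-q(t)),\qquad t\varphi'(t)=tz(t)=q(t). \tag{A1}
$$

**Lemma 2.** *Let $A>B>0$, $C>0$ and $E=A-B+C$, and put $\zeta=(\sqrt{AB}+\sqrt{CE})/(A+C)$. Then*
$$
\max_{\kappa>0}\big[\varphi(\kappa A)-\varphi(\kappa B)-\kappa C\big]=-2\ln\zeta ,
$$
*and a maximiser satisfies $1-q(\kappa A)=\zeta\sqrt{C/E}$.*

*Proof.* We have $\varphi(t)\sim2\sqrt t$ as $t\to0$ and $\varphi(t)=O(\ln t)$ as $t\to\infty$. The bracket thus tends to zero through positive values as $\kappa\to0$, and to $-\infty$ as $\kappa\to\infty$. Its maximum is attained at a stationary point.

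At that point put $e_1=1-q(\kappa A)$ and $e_2=1-q(\kappa B)$. The definition of $q$, stationarity and (A1) give
$$
\kappa A=\frac{(1-e_1)^2}{e_1},\quad\kappa B=\frac{(1-e_2)^2}{e_2},\quad\kappa C=e_2-e_1,\quad\kappa E=\frac{e_2-e_1}{e_1e_2},
$$
and the bracket equals $\ln(e_2/e_1)$. Also,
$$
\kappa\big(\sqrt{AB}+\sqrt{CE}\big)=\frac{1-2e_1+e_1e_2}{\sqrt{e_1e_2}},\qquad\kappa(A+C)=\frac{1-2e_1+e_1e_2}{e_1}.
$$
Hence $\zeta^2=e_1/e_2$. The last claim follows from $e_1e_2=C/E$. ∎

We apply the lemma with $(A,B,C,E)=(\delta,L,S,\beta)$ and with $(A,B,C,E)=(\beta,S,L,\delta)$. In both cases $\zeta=\xi$.

It suffices to treat $L>0$. For $L=0$, the lower bound is (7) with $N(0)=k$. The upper bound follows by letting $L\downarrow0$, because $p$ is nondecreasing in $L$, while $\xi$ and $S$ are continuous.

**1) Upper bound.** Let $\kappa$ be a maximiser for $(\delta,L,S,\beta)$. Put $K=k\kappa$, $z=z(\kappa L)$ and $\gamma=K(1+z)$. Let $\nu$ be the measure on $[0,\infty)$ consisting of a unit atom at $0$ and the density $Ke^{Kt}$. For every $a\ge0$,
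$$
\int e^{-\gamma(t-a)^+}\nu(dt)=e^{Ka}(1+1/z).
$$
Hence, for every $w$ with $|w|\le\beta$,
$$
\nu^{\otimes k}\{v:\ |(v-w)^+|\le L\}\le e^{\gamma L+K\beta}(1+1/z)^k=e^{k[\kappa(\beta+L)+\varphi(\kappa L)]}. \tag{A2}
$$

Let $q=q(\kappa\delta)$ and $s=\lfloor qk\rfloor$. By Lemma 2, $1-q=\xi\sqrt{S/\beta}$. Call a set $I\subset\mathcal X$ of size $s$ *usable* if $P_X(I^c)\ge\delta$. For a uniformly chosen $I$, the mean of $P_X(I^c)$ is at least $1-q$, so the fraction of usable sets is at least $1-q-\delta$. If $P_X$ has an atom of mass at least $\delta$, the fraction is at least $1-q$. Under either hypothesis of the theorem, it is bounded below by a constant $c_0>0$.

Let $\mathcal V$ be the set of vectors $v\ge0$ with $|v|\le\delta$ whose support $I$ is usable. For such a vector,
$$
P=P_X+v-|v|\,P_X(\cdot\mid I^c)
$$
is a pmf in $\mathcal Y_\delta$ with $(P-P_X)^+=v$. By (10), it is admitted by $w$ exactly when $|(v-w)^+|\le L$.

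On the solid simplex in dimension $s$, the mean of $|v|$ is $\delta s/(s+1)$. Jensen's inequality and Stirling's formula give
$$
\nu^{\otimes k}(\mathcal V)\ge c_0\binom ks\frac{(K\delta)^s}{s!}\,e^{K\delta s/(s+1)}=e^{k[\varphi(\kappa\delta)+\kappa\delta+o(1)]}, \tag{A3}
$$
where we used $\kappa\delta=q^2/(1-q)$ and (A1). Draw $v$ from $\nu^{\otimes k}$ restricted to $\mathcal V$ and normalised. By (4), (A2) and (A3),
$$
\frac1k\ln p\le-\big[\varphi(\kappa\delta)-\varphi(\kappa L)-\kappa S\big]+o(1)=2\ln\xi+o(1).
$$

**2) Lower bound.** Fix $0<\varepsilon<1/L$. We first allow the attacker a budget $\beta+3\varepsilon$ and a distortion $L+2\varepsilon$.

For $\kappa>0$, put $K=k\kappa$ and let $\omega_\kappa$ be the measure on $[0,\infty)$ consisting of a unit atom at $0$ and the constant density $K$. The attacker draws $\kappa$ uniformly from a finite grid $\mathcal G\subset[\varepsilon,1/L]$, specified below. The poison is then drawn from $\omega_\kappa^{\otimes k}$ restricted to $\{|w|\le\beta+3\varepsilon\}$ and normalised. Since $\int e^{-zKt}\omega_\kappa(dt)=1+1/z$ for all $z>0$, and $t\varphi'(t)\le1$, the normalising constant is at most
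$$
e^{k\varphi(\kappa(\beta+3\varepsilon))}\le e^{k[\varphi(\kappa\beta)+3\varepsilon/\beta]}. \tag{A4}
$$

Fix $P\in\mathcal Y_\delta$ and a vector $v\ge(P-P_X)^+$ with $|v|=\delta$. By (10), it is enough to bound from below the probability that $|(v-w)^+|\le L+2\varepsilon$.

For $a\in[0,1]$, define the shortfall and the surplus of $w$ with respect to $av$ by
$$
Z=|(av-w)^+|,\qquad T=|(w-av)^+| .
$$
With $q=q(\kappa S)$ and $z=z(\kappa S)$, consider
$$
\tilde{\mathbb P}(dw)=(1-q)^k\,e^{-KZ-KzT}\,\omega_\kappa^{\otimes k}(dw).
$$
This is a product probability measure, since each coordinate has mass $(1-q)(1+1/z)=1$. With probability $q$, coordinate $x$ has no shortfall and an exponential surplus of rate $Kz$. Otherwise it has no surplus, and its shortfall is the minimum of $av(x)$ and an exponential variable of rate $K$. Thus
$$
\tilde{\mathbb E}T=\frac q{\kappa z}=S,\qquad\tilde{\mathbb E}Z=(1-q)\sum_x\frac{1-e^{-Kav(x)}}K .
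$$
The variances of $Z$ and $T$ are $O(1/k)$, uniformly in $v$, $a$ and $\kappa\in[\varepsilon,1/L]$.

We now choose $\kappa$ and $a$ to suit $v$. Let $F(\kappa,a)=(1-a)\delta+\tilde{\mathbb E}Z$. Then $F(\varepsilon,0)=\delta>L$, while $F(1/L,1)<L$ because $\tilde{\mathbb E}Z<1/\kappa$. Hence $F=L$ somewhere on the path made of the two segments
$$
(\varepsilon,0)\to(\varepsilon,1)\to(1/L,1).
$$
The derivative in $\kappa$ of the sum in $\tilde{\mathbb E}Z$ has absolute value at most $\delta/\kappa$. So $F$ is Lipschitz in $\kappa$ on $[\varepsilon,1/L]$, uniformly in $k$, $v$ and $a$. We can therefore fix a grid $\mathcal G$ containing $\varepsilon$, independent of $k$ and $v$, such that for every $v$ some $\kappa\in\mathcal G$ and $a\in[0,1]$ satisfy
$$
|F(\kappa,a)-L|\le\varepsilon,\qquad\kappa(1-a)\le\varepsilon. \tag{A5}
$$

For this pair, let $\mathcal E$ be the event that $Z$ and $T$ are both within $\varepsilon$ of their means. By Chebyshev's inequality, $\tilde{\mathbb P}(\mathcal E)\ge1/2$ for large $k$, uniformly in $v$. On $\mathcal E$, the quantity $(1-a)\delta+Z$ is within $2\varepsilon$ of $L$, so
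$$
|(v-w)^+|\le(1-a)\delta+Z\le L+2\varepsilon,\qquad|w|=a\delta-Z+T\le\beta+3\varepsilon .
$$
Every poison in $\mathcal E$ thus respects the budget and admits $P$. Using (A5), $\kappa\le1/L$, $\kappa zS=q$ and $\kappa z\le1/S$, we obtain
$$
\omega_\kappa^{\otimes k}(\mathcal E)=(1-q)^{-k}\,\tilde{\mathbb E}\big[e^{KZ+KzT};\mathcal E\big]\ge\tfrac12\,e^{k[\varphi(\kappa S)+\kappa L-\varepsilon(2/L+\delta+1/S)]}.
$$

Divide by (A4) and include the probability $1/|\mathcal G|$ of drawing this $\kappa$. With $C_0=2/L+\delta+1/S+3/\beta$, the impostor is admitted with probability at least
$$
\frac1{2|\mathcal G|}\,e^{-k[\varphi(\kappa\beta)-\varphi(\kappa S)-\kappa L+C_0\varepsilon]}\ \ge\ \frac{\xi^{2k}e^{-kC_0\varepsilon}}{2|\mathcal G|},
$$
where the inequality is Lemma 2 for $(\beta,S,L,\delta)$.

It remains to remove the extra resources. Since $p$ is nondecreasing in the budget and in the distortion, letting $\varepsilon\downarrow0$ shows that, for every $\varepsilon'>0$,
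$$
\liminf_{k\to\infty}\frac1k\ln p(\beta+\varepsilon',L+\varepsilon')\ge2\ln\xi(\beta,L).
$$
Apply this at $(\beta-\varepsilon',L-\varepsilon')$ and let $\varepsilon'\downarrow0$. The continuity of $\xi$ completes the proof. ∎
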